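\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Gap}{Gap}

\title{Policy Transfer for Continuous-Time Reinforcement Learning:\\
A Proof by One Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the policy transfer theorem of Guo and Lyu: controls that converge to an optimum of one continuous-time reinforcement learning problem are eventually near-optimal for all nearby problems. The original proof uses rough path theory. Ours applies It\^o's formula once, to a quadratic function of the perturbed state and the magnified error. The resulting inequality replaces both estimates of the classical localization argument, and it needs no a priori moment bound, Burkholder--Davis--Gundy inequality or Gronwall lemma. The theorem is obtained at full strength, and without its compactness assumption on the set of models.

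We also prove the companion theorem for entropy-regularized linear-quadratic systems, without using the stability of Riccati equations.
\end{abstract}

\section{Introduction}

\paragraph{Reinforcement learning (RL) with transfer learning (TL).}
Learning a policy from scratch is costly. When a similar task (the source) has already been solved, its policy is an obvious starting point for the new task (the target). This practice is called policy transfer. To justify it, one has to show that a good policy for the source loses little when it is run in the target.

\paragraph{The policy transfer theorem.}
Guo and Lyu \cite[Theorem~7]{GL} prove such a guarantee for controlled diffusions with non-linear dynamics, possibly degenerate noise, and a cost that depends continuously on the law of the whole trajectory. The difficulty lies in showing that this law depends continuously on the control and the model. Models are compared only on compact sets, so models close to the source share no global Lipschitz constant and no growth bound. The proof in \cite{GL} lifts the Brownian motion to a rough path, identifies the state with the solution of a rough differential equation, applies the stability theorem for such equations \cite[Theorems~17.3 and~12.11]{FV}, and then localizes.

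\paragraph{Our work.}
Let $X$ and $Y$ be the source and target states, and suppose that their coefficients differ by at most $\delta$ on the ball of radius $r$. Two things can go wrong: $Y$ can leave the ball, or $Y$ can move away from $X$. We measure both by the single quantity
\begin{equation}\label{eq:V}
1+|Y_t|^2+\frac{|Y_t-X_t|^2}{\delta^2}.
\end{equation}
As long as \eqref{eq:V} is below $r^2$, the state $Y$ is in the ball. Hence the drift of \eqref{eq:V} is at most a constant times \eqref{eq:V} itself, and the constant depends only on the source. So \eqref{eq:V} reaches $r^2$ with probability $O(r^{-2})$, and otherwise $|Y-X|$ stays below $r\delta$. This is the only probabilistic estimate in the proof. The theorem follows from it by compactness of the set of controls.

The same paper contains a transfer theorem for linear-quadratic regulators (LQRs) with entropy regularization \cite[Theorem~1]{GL}, which is not a special case of the general one. We prove it too, using the Riccati equation of the source alone. The results of \cite{GL} on the IPO algorithm and on score-based diffusion models are separate, and we do not treat them.

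\paragraph{Related work.}
Policy transfer for discrete-time LQRs is analyzed in \cite{GLX}. Robustness of optimal controls is proved for non-degenerate diffusions by PDE methods in \cite{PY}, and for near-Brownian noise by rough paths in \cite{PSY}. We know of no published proof of \cite[Theorem~7]{GL} other than the original.

Continuous dependence of SDEs on their coefficients is classical, however, so the rough path proof is not the only one to compare with. General results come from martingale problems \cite[Chapter~11]{SV} and from limit theorems for stochastic integrals \cite{KP}. The simplest route we know is localization, in the style of \cite{Krylov,HMS}; see \cite[Appendix~F]{Itkin} and \cite[Appendix~A]{KSA} for recent instances. One stops the processes on leaving a ball and estimates the stopped error, usually by a maximal inequality and Gronwall's lemma. One then bounds the exit probability by a second argument, splits the error event in two, and takes two limits in the right order. The Gronwall inequality in probability of \cite[Proposition~2.6]{IRS} rests on a similar splitting. Stability at a Lipschitz equation under irregular perturbations is also treated by moment and localization estimates in \cite[Section~5]{Zhang}.

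The computation closest to ours is that of Hutzenthaler and Jentzen \cite[Proposition~1.1 and Theorem~1.2]{HJ}. They apply It\^o's formula with an exponential weight to a function of $(X,Y)$, and they assume regularity of the reference equation only. This bounds the error at a stopping time, and leaves the probability of stopping to be estimated separately.

Our ingredients are therefore known. The stopping argument is Khasminskii's test for non-explosion \cite[Chapter~3]{Khas}. Dividing the error by its expected size is familiar from \cite{JP,CDL}. The final compactness step is the one behind Berge's maximum theorem \cite{Berge}. What we add is the choice \eqref{eq:V}, which we have not seen used for this purpose. With it, the exit estimate is already the error estimate, so the second argument and the splitting disappear.

\paragraph{Organization of the paper.}
Section~\ref{sec:LQR} treats LQRs. Section~\ref{sec:general} treats general problems and contains the main theorem. Each rests on one lemma, proved in Section~\ref{sec:proofs}. The proof of the main theorem consists of Sections~\ref{sec:general} and~\ref{sec:proof-key}, which can be read on their own.

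\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $^\dagger$ for the transpose, and $\|\cdot\|_\infty$ for the (essential) supremum over $[0,T]$. The process $W$ is a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Initial states are defined on a probability space independent of $W$ and are taken $\mathcal F_0$-measurable. A policy is $\epsilon$-optimal if its cost exceeds the infimum by at most $\epsilon$.

\section{Policy transfer between RL problems}

\subsection{Policy transfer between entropy-regularized LQRs}\label{sec:LQR}

In the exploratory formulation of \cite{WZZ}, a policy $\pi$ is a family of densities $h_t(\cdot\,|\,x)$ on $\R^k$, with means $m_t(x)$. The state $x_t\in\R^n$ and the cost are given by
\begin{gather*}
\dd x_t=\big(A_tx_t+B_tm_t(x_t)\big)\dd t+\sigma_t\,\dd W_t,\\
J_\theta(\pi)=\E\bigg[\int_0^T\Big(x_t^\dagger Q_tx_t+\int_{\R^k}\big(u^\dagger R_tu+\tau\log h_t(u|x_t)\big)h_t(u|x_t)\,\dd u\Big)\dd t+x_T^\dagger Q'x_T\bigg].
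\end{gather*}
The model is $\theta=(A,Q,B,R,Q',\tau)$, and $d(\theta,\tilde\theta)$ is the uniform distance. As in \cite{GL}, the coefficient $\sigma\in L^2([0,T],\R^{n\times d})$ and the square integrable initial state $x_0$ are not varied.

\begin{assumption}[Models and policies]\label{ass:LQR}
The matrices $A,B,Q,R$ are bounded and measurable in $t$. Moreover $Q_t\succeq0$, $Q'\succeq0$, $\tau>0$, and $R$ is uniformly positive definite. An admissible policy has finite entropy, and its mean is Lipschitz and of linear growth in $x$, uniformly in $t$.
\end{assumption}

A Gaussian policy has the form $\mathcal N(-K_tx,\Sigma_t)$, where $K$ is bounded, $\Sigma_t\succ0$, and $\Sigma$ and $\log\det\Sigma$ are integrable. The topology on these policies is left open in \cite{GL}. We ask only that $K$ converge in $L^2$, and that $\Sigma$ and $\log\det\Sigma$ converge in $L^1$. This includes uniform convergence of $(K,\Sigma)$ to a limit with uniformly positive definite covariance.

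\begin{theorem}[Transfer learning of LQRs]\label{thm:LQR}
Under Assumption~\ref{ass:LQR}, let Gaussian policies $\pi^{(i)}$ converge to a Gaussian policy that is optimal for $\theta$. For every $\epsilon>0$ there are $\zeta>0$ and $N$ such that $\pi^{(i)}$ is $\epsilon$-optimal for $\tilde\theta$ whenever $i\ge N$ and $d(\theta,\tilde\theta)<\zeta$.
\end{theorem}

Write $V(\theta)$ for the infimum of $J_\theta$ over all admissible policies. The theorem rests on the following lemma.

\begin{lemma}[Stability of the cost]\label{lem:LQR}
Under Assumption~\ref{ass:LQR}:
\begin{enumerate}
\item[(i)] $J_\theta(\pi)$ is jointly continuous in the model $\theta$ and the Gaussian policy $\pi$;
\item[(ii)] $V$ is lower semicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:LQR}]
For large $i$ and for $\tilde\theta$ near $\theta$, parts (i) and (ii) give in turn
$J_{\tilde\theta}(\pi^{(i)})\le V(\theta)+\epsilon/2\le V(\tilde\theta)+\epsilon$.
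\end{proof}

\subsection{Policy transfer between general continuous-time RL problems}\label{sec:general}

A model is now a triple $\theta=(\mu,\sigma,X_0)$. Under a feedback control $\alpha:\R^n\to\R^k$, the state solves the Stratonovich equation
\begin{equation}\label{eq:Strat}
\dd X_t=\mu\big(X_t,\alpha(X_t)\big)\dd t+\sigma(X_t)\circ\dd W_t,\qquad t\in[0,T].
\end{equation}
The problem $\mathfrak C(\theta)$ is to minimize
\[
\M(\alpha,\theta):=J\big(\mathcal L(X),\alpha\big)
\]
over $\alpha\in\A$, where $\mathcal L(X)$ is the law of $X$ on $C([0,T],\R^n)$ with the uniform norm. All models share $J$ and $\A$. The next two assumptions are those of \cite[Section~2.2]{GL}.

\begin{assumption}[Regularity conditions]\label{ass:reg}
The drift $\mu:\R^n\times\R^k\to\R^n$ is bounded and Lipschitz. The coefficient $\sigma:\R^n\to\R^{n\times d}$ is bounded, with a bounded Lipschitz derivative. The initial state is in $L^2$. The cost $J$ is real-valued and jointly continuous, where laws carry the weak topology.
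\end{assumption}

\begin{assumption}[Admissible controls]\label{ass:adm}
The set $\A$ consists of Lipschitz maps and is compact for locally uniform convergence.
\end{assumption}

Let $\Theta$ be the set of all models satisfying Assumption~\ref{ass:reg}. Let $d$ be any metric on $\Theta$ for which $\theta_j\to\theta$ implies
\begin{equation}\label{eq:top}
(\mu_j,\sigma_j,\nabla\sigma_j)\to(\mu,\sigma,\nabla\sigma)\ \text{ locally uniformly},\qquad X_0^j\to X_0\ \text{ in }L^2.
\end{equation}
The metric of \cite{GL} has this property.

Put $\bar W_t=(t,W_t)\in\R^{1+d}$, and let $\sigma^1,\dots,\sigma^d$ be the columns of $\sigma$. In It\^o form, \eqref{eq:Strat} reads
\begin{equation}\label{eq:Ito}
\dd X_t=f_{\alpha,\theta}(X_t)\,\dd\bar W_t,\qquad
f_{\alpha,\theta}(x):=\Big(\mu(x,\alpha(x))+\frac12\sum_{l=1}^d\nabla\sigma^l(x)\,\sigma^l(x),\ \ \sigma(x)\Big).
\end{equation}
Compositions of Lipschitz maps are Lipschitz, and so are products of bounded Lipschitz maps. Hence $f_{\alpha,\theta}$ is Lipschitz, and \eqref{eq:Ito} has a unique continuous adapted solution \cite[Theorem~5.2.1]{Oks}.

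The following lemma compares two such equations. Its constant does not depend on the perturbed one.

\begin{lemma}[Stability of SDEs]\label{lem:key}
Let $f,g:\R^n\to\R^{n\times(1+d)}$ be Borel maps, where $f$ is $L$-Lipschitz and $|f(0)|\le L$. Let $X$ and $Y$ be continuous adapted solutions on $[0,T]$ of
\[
\dd X_t=f(X_t)\,\dd\bar W_t,\qquad \dd Y_t=g(Y_t)\,\dd\bar W_t,
\]
with $X_0\in L^2$. Suppose that, for some $r\ge1$ and $0<\delta\le1$,
\[
\sup_{|x|\le r}|g(x)-f(x)|\le\delta,\qquad \|Y_0-X_0\|_{L^2}\le\delta.
\]
Then
\[
\PP\big(\|Y-X\|_\infty\ge r\delta\big)\le\frac{C}{r^2},
\]
where $C$ depends only on $L$, $T$ and $\|X_0\|_{L^2}$.
\end{lemma}

\begin{proposition}[Continuity and well-posedness]\label{prop:cont}
Under Assumptions~\ref{ass:reg}--\ref{ass:adm}, $\M$ is continuous on $\A\times\Theta$. In particular, every $\mathfrak C(\theta)$ has an optimal control.
\end{proposition}

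\begin{proof}
Let $(\alpha_j,\theta_j)\to(\alpha,\theta)$, with states $X^j$ and $X$, and fix $r\ge1$. The points $(x,\alpha_j(x))$ with $|x|\le r$ and $j\ge1$ lie in one compact set $\mathcal K$. Therefore
\[
\sup_{|x|\le r}\big|\mu_j(x,\alpha_j(x))-\mu(x,\alpha(x))\big|
\le\sup_{\mathcal K}|\mu_j-\mu|+\Lip(\mu)\sup_{|x|\le r}|\alpha_j(x)-\alpha(x)|\longrightarrow0 .
\]
Together with \eqref{eq:top}, this shows that $f_{\alpha_j,\theta_j}\to f_{\alpha,\theta}$ uniformly on $\{|x|\le r\}$. So for all large $j$, Lemma~\ref{lem:key} applies with $\delta=r^{-2}$ and gives
\[
\PP\big(\|X^j-X\|_\infty\ge1/r\big)\le C/r^2,
\]
with $C$ independent of $j$ and $r$. As $r$ is arbitrary, $X^j\to X$ in probability in $C([0,T],\R^n)$, and hence in law. Continuity of $J$ gives $\M(\alpha_j,\theta_j)\to\M(\alpha,\theta)$. A minimizer exists because $\A$ is compact.
\end{proof}

We now come to the main theorem. Restricting $\theta$ and $\tilde\theta$ to a compact subset of $\Theta$ gives \cite[Theorem~7]{GL}.

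\begin{theorem}[Transfer learning]\label{thm:main}
Under Assumptions~\ref{ass:reg}--\ref{ass:adm}, let $\theta\in\Theta$, and let $\pi^{(i)}\in\A$ converge to an optimal control of $\mathfrak C(\theta)$. For every $\epsilon>0$ there are $\zeta>0$ and $N$ such that $\pi^{(i)}$ is $\epsilon$-optimal for $\mathfrak C(\tilde\theta)$ whenever $i\ge N$, $\tilde\theta\in\Theta$ and $d(\theta,\tilde\theta)<\zeta$.
\end{theorem}

\begin{proof}
Otherwise there are $\epsilon>0$, indices $i_j\to\infty$, models $\theta_j\to\theta$ and controls $\beta_j\in\A$ with
\[
\M(\pi^{(i_j)},\theta_j)>\M(\beta_j,\theta_j)+\epsilon .
\]
Along a subsequence, $\beta_j\to\beta\in\A$. Let $\alpha^*=\lim_i\pi^{(i)}$. Proposition~\ref{prop:cont} gives $\M(\alpha^*,\theta)\ge\M(\beta,\theta)+\epsilon$, which contradicts the optimality of $\alpha^*$.
\end{proof}

The remarks below are not needed for the proof.

\begin{remark}[Rates]
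Put $\Gap_\theta(\alpha)=\M(\alpha,\theta)-\min_{\A}\M(\cdot,\theta)$ and $\omega(\tilde\theta)=\max_{\A}|\M(\cdot,\tilde\theta)-\M(\cdot,\theta)|$. The same subsequence argument shows that $\omega(\tilde\theta)\to0$ as $\tilde\theta\to\theta$. By the triangle inequality,
\[
\Gap_{\tilde\theta}(\pi^{(i)})\le\Gap_\theta(\pi^{(i)})+2\omega(\tilde\theta)\qquad\text{for all }i.
\]
Thus the source iterates keep their rate in the target, up to an error that does not depend on $i$.
\end{remark}

\begin{remark}[Other dynamics and costs]
We used only that each $f_{\alpha,\theta}$ is Lipschitz, and that it depends continuously on $(\alpha,\theta)$ for locally uniform convergence. So the proof also covers unbounded Lipschitz drifts, such as Ornstein--Uhlenbeck drifts, and It\^o equations with a Lipschitz controlled coefficient $\sigma(x,\alpha(x))$. The last step uses only the continuity of $\M$, so it also applies under the relaxed hypothesis of \cite[Remark~8]{GL}.
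\end{remark}

\begin{remark}[Mean-square stability fails]
The textbook $L^2$ stability estimate cannot replace Lemma~\ref{lem:key}, even on a compact set of models. Take $n=k=1$, $\sigma=0$, $X_0\sim\mathcal N(0,1)$, $\phi(s)=\min(s^+,1)$ and
\[
\mu_j(x,a)=\frac{\phi(a)\,\phi(x-j)}{\PP(X_0\ge j+1)} .
\]
Each $\mu_j$ is bounded and Lipschitz, and $\mu_j\to0$ locally uniformly. The limit state is $X_t=X_0$. Under the control $\alpha\equiv1$, the paths of $X^j$ are nondecreasing, and they have speed $1/\PP(X_0\ge j+1)$ on $\{X_0\ge j+1\}$. Hence $\E[X_T^j-X_T]\ge T$ for every $j$.

The example also shows that the extension to costs of polynomial growth sketched in \cite[Remark~9]{GL} needs a further hypothesis. Take the cost $\E[X_T]$, and let $\A$ consist of the constant controls $0$ and $1$. The control $1$ is optimal in the limit model, but its gap is at least $T$ in every model $j$. This cost is not weakly continuous, so the theorem itself is unaffected.
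\end{remark}

\section{Proof of the lemmas}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:LQR} (stability of the cost)}

\begin{proof}[Proof of (i)]
For the policy $\mathcal N(-K_tx,\Sigma_t)$, put $F=A-BK$ and $y_t=\E[x_tx_t^\dagger]$. Then $\dot y=Fy+yF^\dagger+\sigma\sigma^\dagger$, and
\[
J_\theta(\pi)=\int_0^T\Big(\tr\big((Q+K^\dagger RK)y\big)+\tr(R\Sigma)-\frac\tau2\big(\log\det\Sigma+c_k\big)\Big)\dd t+\tr(Q'y_T),
\]
where $c_k$ depends only on $k$. Along a convergent sequence of models and policies, $F$ and $Q+K^\dagger RK$ converge in $L^1$. Gronwall's lemma gives
\[
\|y_j-y\|_\infty\le2\|y\|_\infty\,\|F_j-F\|_{L^1}\,e^{2\|F_j\|_{L^1}}\longrightarrow0 .
\]
So every term of the cost converges.
\end{proof}

\begin{proof}[Proof of (ii)]
We run the usual completion of squares in the target, with the value function of the source. Under Assumption~\ref{ass:LQR}, the Riccati equation
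\[
\dot P+A^\dagger P+PA+Q-PBR^{-1}B^\dagger P=0,\qquad P_T=Q',
\]
has an absolutely continuous solution $P\succeq0$ on $[0,T]$ \cite[Chapter~6, Corollary~2.10]{YZ}. Fix this $P$ for the source $\theta$, and put
\[
v=\E[x_0^\dagger P_0x_0]+\int_0^T\tr(\sigma^\dagger P\sigma)\,\dd t\ \ge0 .
\]

\emph{Step 1: Remove the entropy.}
For a density $h$ with mean $m$ and finite entropy,
\[
\int(u^\dagger Ru+\tau\log h)\,h\,\dd u
=m^\dagger Rm+\tau\,\mathrm{KL}\big(h\,\big\|\,\mathcal N(m,\tfrac\tau2R^{-1})\big)-\tau\log\int e^{-u^\dagger Ru/\tau}\dd u .
\]
Let $z_\theta$ be the time integral of the last term, with its sign. It is continuous in $\theta$. Since relative entropy is nonnegative,
\begin{equation}\label{eq:Gibbs}
J_\theta(\pi)\ge q_\theta(\pi)+z_\theta,\qquad
q_\theta(\pi):=\E\Big[\int_0^T(x^\dagger Qx+m^\dagger Rm)\,\dd t+x_T^\dagger Q'x_T\Big],
\end{equation}
where $m$ stands for $m_t(x_t)$. Equality holds for Gaussian policies with covariance $\frac\tau2R^{-1}$.

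\emph{Step 2: Complete the square.}
Let $\theta_j\to\theta$, and put
\[
\Gamma_j=R_j^{-1}B_j^\dagger P,\qquad
D_j=\dot P+A_j^\dagger P+PA_j+Q_j-\Gamma_j^\dagger R_j\Gamma_j,\qquad
e_j=T\|D_j\|_\infty+|Q_j'-Q'| .
\]
The Riccati equation shows that $e_j\to0$. For any admissible $\pi$ in the model $\theta_j$, linear growth gives $S:=\sup_t\E|x_t|^2<\infty$. It\^o's formula for $x^\dagger Px$ then yields
\begin{equation}\label{eq:square}
q_{\theta_j}(\pi)=v+\E\int_0^T\Big((m+\Gamma_jx)^\dagger R_j(m+\Gamma_jx)+x^\dagger D_jx\Big)\dd t+\E\big[x_T^\dagger(Q_j'-Q')x_T\big]\ \ge\ v-e_jS .
\end{equation}
In the source model itself, this identity shows that $\mathcal N(-R^{-1}B^\dagger Px,\frac\tau2R^{-1})$ has cost $v+z_\theta$. Hence $V(\theta)\le v+z_\theta$.

\emph{Step 3: Bound the competitors.}
There is $\kappa>0$ with $R_j\succeq\kappa I$ for all large $j$. If $q_{\theta_j}(\pi)\le v$, then $\E\int_0^T|m|^2\dd t\le v/\kappa$. Moreover,
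\[
\frac{\dd}{\dd t}\E|x|^2\le\big(2|A_j|+|B_j|^2\big)\E|x|^2+\E|m|^2+|\sigma|^2 .
\]
By Gronwall's lemma, such policies satisfy $S\le S_0$, with $S_0$ independent of $j$ and $\pi$. So \eqref{eq:square} gives $q_{\theta_j}(\pi)\ge v-e_jS_0$. This bound is trivial when $q_{\theta_j}(\pi)>v$, and therefore holds for every admissible $\pi$. By \eqref{eq:Gibbs}, $\liminf_jV(\theta_j)\ge v+z_\theta\ge V(\theta)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} (stability of SDEs)}\label{sec:proof-key}

\begin{proof}
Put
\[
U_t=\begin{pmatrix}1\\ Y_t\\ (Y_t-X_t)/\delta\end{pmatrix},\qquad
G_t=\begin{pmatrix}0\\ g(Y_t)\\ \big(g(Y_t)-f(X_t)\big)/\delta\end{pmatrix},\qquad
\rho=T\wedge\inf\{t:|U_t|\ge r\}.
\]
Then $|U_t|^2$ is the quantity \eqref{eq:V}, and $\dd U_t=G_t\,\dd\bar W_t=a_t\,\dd t+b_t\,\dd W_t$, where $G_t=(a_t,b_t)$.

For $t<\rho$ we have $|Y_t|<r$, so $|g(Y_t)-f(Y_t)|\le\delta\le1$. Consequently
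\[
|G_t|\le\big(1+L+L|Y_t|\big)+\Big(1+L\frac{|Y_t-X_t|}{\delta}\Big)\le c\,|U_t|,\qquad c:=2+3L .
\]
With $\lambda=2c+c^2$, It\^o's formula gives
\[
e^{-\lambda\rho}|U_\rho|^2=|U_0|^2+\int_0^\rho e^{-\lambda t}\big(2U_t^\dagger a_t+|b_t|^2-\lambda|U_t|^2\big)\dd t+2\int_0^\rho e^{-\lambda t}\,U_t^\dagger b_t\,\dd W_t .
\]
The first integrand is nonpositive. The second is bounded by $cr^2$, so the stochastic integral has mean zero. Hence
\[
\E|U_\rho|^2\le e^{\lambda T}\,\E|U_0|^2\le e^{\lambda T}\Big(2+\big(1+\|X_0\|_{L^2}\big)^2\Big)=:C .
\]
If $\|Y-X\|_\infty\ge r\delta$, then $|U_t|\ge r$ for some $t\in[0,T]$, and so $|U_\rho|\ge r$. By Markov's inequality, this has probability at most $C/r^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GL}
X.~Guo and Z.~Lyu.
Policy transfer for continuous-time reinforcement learning: A (rough) differential equation approach.
arXiv:2510.15165. Statement numbers refer to the revised version with this title.

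\bibitem{FV}
P.~K. Friz and N.~B. Victoir.
\emph{Multidimensional Stochastic Processes as Rough Paths}.
Cambridge University Press, 2010.

\bibitem{GLX}
X.~Guo, X.~Li and R.~Xu.
Fast policy learning for linear quadratic control with entropy regularization.
arXiv:2311.14168.

\bibitem{PY}
S.~Pradhan and S.~Y\"uksel.
Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria.
arXiv:2205.05894.

\bibitem{PSY}
S.~Pradhan, Z.~Selk and S.~Y\"uksel.
Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory.
arXiv:2310.09967.

\bibitem{SV}
D.~W. Stroock and S.~R.~S. Varadhan.
\emph{Multidimensional Diffusion Processes}.
Springer, 1979.

\bibitem{KP}
T.~G. Kurtz and P.~Protter.
Weak limit theorems for stochastic integrals and stochastic differential equations.
\emph{Ann. Probab.}, 19:1035--1070, 1991.

\bibitem{Krylov}
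N.~V. Krylov.
A simple proof of the existence of a solution to the It\^o equation with monotone coefficients.
\emph{Theory Probab. Appl.}, 35:583--587, 1990.

\bibitem{HMS}
D.~J. Higham, X.~Mao and A.~M. Stuart.
Strong convergence of Euler-type methods for nonlinear stochastic differential equations.
\emph{SIAM J. Numer. Anal.}, 40:1041--1063, 2002.

\bibitem{Itkin}
A.~Itkin.
A GLE-LSV model with state-dependent leverage and colored noise.
arXiv:2610.18706.

\bibitem{KSA}
N.~Karimi, E.~Salavati and H.~Adibi.
Storage options and endogenous commodity prices in continuous time.
arXiv:2609.29700.

\bibitem{IRS}
P.~Imkeller, G.~dos Reis and W.~Salkeld.
Differentiability of SDEs with drifts of super-linear growth.
arXiv:1803.06947.

\bibitem{Zhang}
M.~Zhang.
Generic strong well-posedness for McKean--Vlasov SDEs with jumps in a Krylov-stable coefficient space.
arXiv:2609.06132.

\bibitem{HJ}
M.~Hutzenthaler and A.~Jentzen.
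On a perturbation theory and on strong convergence rates for stochastic ordinary and partial differential equations with non-globally monotone coefficients.
\emph{Ann. Probab.}, 48:53--93, 2020. Statement numbers refer to arXiv:1401.0295.

\bibitem{Khas}
R.~Khasminskii.
\emph{Stochastic Stability of Differential Equations}.
Second edition, Springer, 2012.

\bibitem{JP}
J.~Jacod and P.~Protter.
Asymptotic error distributions for the Euler method for stochastic differential equations.
\emph{Ann. Probab.}, 26:267--307, 1998.

\bibitem{CDL}
G.~Crippa and C.~De~Lellis.
Estimates and regularity results for the DiPerna--Lions flow.
\emph{J. Reine Angew. Math.}, 616:15--46, 2008.

\bibitem{Berge}
C.~Berge.
\emph{Topological Spaces}.
Oliver and Boyd, 1963.

\bibitem{WZZ}
H.~Wang, T.~Zariphopoulou and X.~Y. Zhou.
Reinforcement learning in continuous time and space: A stochastic control approach.
\emph{J. Mach. Learn. Res.}, 21(198):1--34, 2020.

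\bibitem{Oks}
B.~{\O}ksendal.
\emph{Stochastic Differential Equations}.
Sixth edition, Springer, 2003.

\bibitem{YZ}
J.~Yong and X.~Y. Zhou.
\emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}.
Springer, 1999.

\end{thebibliography}

\end{document}
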